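\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\let\labelindent\relax
\usepackage{enumitem}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\Y}{\mathbb Y}
\newcommand{\dG}{d_{\G}}
\newcommand{\yy}{\mathbf y}

\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
The Reliability Function of Policy Combination:\\ Exact Limits on Inherited Statistical Guarantees
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A supervisor switches among $K$ policies in an unknown Markov decision process, along a single trajectory. A critic certifies that one of $N$ candidate switching rules fails with probability at most $\eps$, but the supervisor does not know which one. We determine how much of this guarantee can be inherited. For $N=\eps^{-r}$, the minimax failure probability is $\eps^{E(r)+o(1)}$, and we compute $E$ for every $K$ and every bound on the critic's one-step growth. As that bound tends to one, $E(r)$ tends to $(1-\sqrt{(K-1)r})_+^2/K$. Above an explicit critical value of $r$, the minimax failure probability tends to one. The optimal exponent is achieved by a model-free rule that reads only relative changes of the critic. The rule also inherits exponential goal reaching from countably infinite libraries. If each candidate has a separate critic, the optimal failure probability deteriorates to order $\eps^{1/N}$.
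\end{abstract}

\section{INTRODUCTION}

A common way to give a reinforcement learning agent a guarantee is to pair it with a controller that already has one \cite{Perkins,CALF}. Multi-CALF, due to Malaniya et al.\ \cite{MultiCALF}, chooses between two policies by comparing relative changes of their critics, with the aim of using each policy in the region where it is stronger. Its guarantees require one policy to be known in advance to reach the goal. They hold because the other policy is eventually never used, and the comparison of critics plays no part in the proofs. Later work also relies on a designated fallback \cite{Wrapper,Agency}.

With independently trained policies, one seldom knows which policy to trust in which region. It may be that none is reliable everywhere, while some division of the state space among them is. We therefore ask: \emph{if one of $N$ ways of combining $K$ policies carries a guarantee, and we do not know which, what guarantee can be obtained at decision time?}

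We take the guarantee to be a supermartingale certificate, as is standard in stochastic stability and safety \cite{Kushner,Prajna}. The results are as follows.
\begin{itemize}
\item A scale-invariant, model-free rule turns a failure probability $\eps$ into at most $N^{\theta}\eps^{\theta\gamma}$ over an infinite horizon. The parameters $(\theta,\gamma)$ need only satisfy one scalar inequality (Theorem~\ref{thm:upper}).
\item No supervisor has a better exponent, at any polynomial growth rate of $N$ in $1/\eps$. There is a sharp threshold $N=\eps^{-\gamma^*}$ for the number of candidates that can be combined (Theorem~\ref{thm:exact}).
\item Sharing one critic is essential. With separate critics that agree up to a constant factor, only $O(\log(1/\eps))$ candidates can be combined (Theorem~\ref{thm:private}).
\item The rule inherits exponential goal reaching with the same decay rate. It converts a certificate for the $p$-th moment into decay of all moments of order below $p/K$, and this order cannot be raised (Corollary~\ref{cor:goal} and Section~\ref{sec:examples}).
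\end{itemize}

The closest work in control is supervisory switching \cite{Hespanha}. Li et al.\ \cite{Li} handle black-box controllers of which an unknown one is stabilizing, under bounded disturbances. They discard a controller when it violates its certificate, and their gain bound is exponential in the number of non-stabilizing controllers. Discarding does not apply to a certificate that holds only in expectation. Recent developments use a candidate model for each controller \cite{Sun} or a reduction to prediction with experts \cite{Nakamura}. In online learning, the closest problem is the bandit with expert advice. Its high-probability regret bounds \cite{Exp4P} grow with the horizon, and the corresponding bandit lower bounds \cite{GL} hold up to constant factors, which here would enter the exponent. To our knowledge, the optimal exponent has not been determined before.

Several ideas are borrowed. The weight update is a relative of weighted majority \cite{LW}, of plurality voting under bandit feedback \cite{Long}, and of the Prod algorithm \cite{Prod}. Tracking an inverse weight as a potential goes back to \cite{BZ}. The loss of a root in a failure probability is familiar from collective sampling with faulty parties \cite{GGL}. Our converse adapts Berlekamp's volume argument \cite{Berlekamp}, the even splitting used in liar games \cite{CE}, and Gallager's function \cite{Gallager}. The term \emph{reliability function} comes from the same coding literature.

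\section{PROBLEM STATEMENT}

\subsection{Markov Decision Process}

Consider a Markov decision process with measurable state and action spaces, an initial state $s_0$, and an unknown transition kernel, which we call the \emph{plant}. We are given $K\ge2$ policies $\pi_1,\dots,\pi_K$. At time $t$, a \emph{supervisor} selects an index $k_t\in[K]:=\{1,\dots,K\}$. The action $A_t$ is drawn from $\pi_{k_t}(\cdot\mid S_t)$, and the plant produces $S_{t+1}$. The supervisor may randomize and may use the whole history $H_t=(S_0,k_0,A_0,\dots,S_t)$. There are no resets.

\subsection{Gates and Critics}

A \emph{gate} is a candidate switching rule, that is, a measurable map $g$ from histories to probability vectors $g(\cdot\mid H_t)$ on $[K]$. A \emph{library} is a finite or countable family of gates $(g_j)$ with prior weights $w_j>0$ that sum to one. Three cases are of particular interest:
\begin{itemize}
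\item The $K$ constant gates model uncertainty about which policy is reliable.
\item Gates that are constant on regions of the state space model policies with complementary strengths.
\item If there are $K$ actions and $\pi_k$ always plays action $k$, a library is an arbitrary family of stochastic policies.
\end{itemize}

A \emph{critic} is a nonnegative measurable function of the history, written $V_t=V(H_t)$, with $V_0>0$. Smaller values are better. We make two assumptions.
\begin{enumerate}[label=(A\arabic*), leftmargin=2.8em]
\item\label{A1} For a known $J>1$, we have $V_{t+1}\le JV_t$ almost surely, after every history and every choice of index.
\item\label{A2} Some gate $g_i$, with $i$ unknown, is \emph{certified}: after every history,
\[
\sum_{k}g_i(k\mid H_t)\,\EE[V_{t+1}\mid H_t,\,k_t=k]\le V_t .
\]
\end{enumerate}
Assumption~\ref{A1} plays the role of the one-step bound in \cite{MultiCALF}. Without it, one wrong choice could be fatal. Nothing is assumed about the other gates.

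\subsection{Failure Probability}

We use Ville's inequality: a nonnegative supermartingale $Z$ satisfies $\PP[\sup_tZ_t\ge z]\le \EE Z_0/z$. Let $V_0=\eps<1$, and call the event $\{\sup_tV_t\ge1\}$ \emph{failure}. The certified gate fails with probability at most $\eps$. If $V\ge1$ on an unsafe set, this is a safety guarantee. If $V_t$ is proportional to $\lambda^{-t}v(S_t)$ for a Lyapunov function $v$ and some $\lambda\in(0,1)$, it gives the uniform $\eps$-improbable goal reaching property of \cite{MultiCALF}.

\begin{dfn}[Minimax Failure Probability]
A \emph{design} consists of the spaces, the initial state, $K$ policies, $N$ gates and a critic with $V_0=\eps$. For fixed $K$ and $J$, set
\[
F(\eps,N)=\sup_{\text{design}}\ \inf_{\text{supervisor}}\ \sup_{\text{plant}}\ \PP\Bigl[\sup_tV_t\ge1\Bigr],
\]
where the last supremum is over plants satisfying \ref{A1} and \ref{A2}.
\end{dfn}

\section{PROPOSED APPROACH}

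\subsection{Overview and Key Insight}

The supervisor keeps a probability vector $W_t$ on the library and observes the ratio $R_t=V_{t+1}/V_t$. As in Multi-CALF, the scale of the critic is thus irrelevant. Whenever a gate is overruled, its weight is multiplied by $R_t^{\gamma}$. The gates that were followed share the remaining weight.

Consider the quantity $V_t^{\gamma}/W_t(i)$. It does not change when gate $i$ is overruled, whatever the plant does. It moves only when gate $i$ is followed, and at those steps the certificate applies. The next definition identifies the powers of this quantity that are supermartingales.

For $\gamma>0$, $\theta\ge0$ and $0<R^{\gamma}<K/(K-1)$, put
\[
\psi(R)=\frac1{1-K+KR^{-\gamma}},\qquad
\varphi_\theta(R)=\frac{\psi(R)^\theta-1}{\theta},
\]
with $\varphi_0=\log\psi$. Then $\varphi_\theta(1)=0$ and $\varphi_\theta'(1)=K\gamma$.

\begin{dfn}[Reliability Function]
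A pair $\theta\ge0$, $\gamma>0$ is \emph{admissible} if $J^\gamma<K/(K-1)$ and
\begin{equation}\label{eq:adm}
\varphi_\theta(J)\le K\gamma(J-1).
\end{equation}
For $r\ge0$, the \emph{reliability function} is
\[
E(r)=\sup\{\theta(\gamma-r):(\theta,\gamma)\text{ admissible}\}.
\]
The \emph{capacity} $\gamma^*$ is the positive root of
\begin{equation}\label{eq:cap}
-\log(1-K+KJ^{-\gamma})=K\gamma(J-1).
\end{equation}
\end{dfn}

\subsection{Action Selection Mechanism}

Write $g_j(k)=g_j(k\mid H_t)$. At each step, the supervisor finds a probability vector $q$ on $[K]$ and \emph{stakes} $b_j\ge0$ such that, for all $j$ and $k$,
\begin{equation}\label{eq:stakes}
q_k=\sum_{l}W_t(l)\,b_l\,g_l(k),\qquad b_j\,g_j(k)\le Kq_k .
\end{equation}
This linear system always has a solution, by Lemma~\ref{lem:stakes}.

For deterministic gates we use the \emph{plurality solution}. Let $k$ be an index whose supporters have the largest total weight $\alpha$, so that $\alpha\ge1/K$. Take $q_k=1$, with $b_j=1/\alpha$ for the supporters and $b_j=0$ for the other gates.

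\begin{algorithm}[t]
\caption{Combination by Relative Critic Change}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Library $(g_j,w_j)$, critic $V$, admissible $(\theta,\gamma)$ with $\theta>0$
\STATE $W_0(j):=w_j$ for all $j$
\FOR{$t=0,1,2,\dots$, as long as $V_t>0$}
\STATE Find $q$ and $(b_j)$ satisfying \eqref{eq:stakes}
\STATE Draw $k_t\sim q$ and apply $\pi_{k_t}$ for one step
\STATE Observe $R_t:=V_{t+1}/V_t$
\STATE $\rho_j:=b_j\,g_j(k_t)/q_{k_t}$ for all $j$
\STATE $W_{t+1}(j):=W_t(j)\bigl(\rho_j+(1-\rho_j)R_t^{\gamma}\bigr)$ for all $j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the full rule. If the critic reaches zero, it stays there by \ref{A1}, and later choices are arbitrary.

\subsection{Theoretical Analysis}

We begin with two lemmas, then prove the guarantee and its converse.

\begin{lemma}\label{lem:adm}
The following statements hold.
\begin{enumerate}[label=(\alph*), leftmargin=2em]
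\item If $(\theta,\gamma)$ is admissible, then $K\theta\gamma+(K-1)\gamma<1$, and $\varphi_\theta(R)\le K\gamma(R-1)$ for all $R\in(0,J]$.
\item Decreasing $\theta$ preserves admissibility. The root $\gamma^*$ exists and is unique, and $(0,\gamma)$ is admissible exactly when $\gamma\le\gamma^*$. Moreover, $E(r)>0$ for $r<\gamma^*$ and $E(r)=0$ for $r\ge\gamma^*$.
\item Every $c\in(0,1/K)$ equals $\theta\gamma$ for an admissible pair with $\theta\ge1$. Also, $E(0)=1/K$.
\item As $J\downarrow1$,
\begin{equation}\label{eq:limit}
E(r)\longrightarrow\frac1K\Bigl(1-\sqrt{(K-1)r}\Bigr)_+^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m(R)=K/(K-(K-1)R^\gamma)$. Differentiation gives $R\psi'=\gamma m\psi$ and $Rm'=\gamma m(m-1)$. Hence $\varphi_\theta'=\gamma m\psi^\theta/R>0$ and
\begin{equation}\label{eq:curv}
R\,\varphi_\theta''/\varphi_\theta'=\theta\gamma m+\gamma(m-1)-1 .
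\end{equation}
The right side is strictly increasing in $R$. At $R=1$ it equals $K\theta\gamma+(K-1)\gamma-1$. If this number were nonnegative, $\varphi_\theta$ would be strictly convex on $[1,J]$, contradicting \eqref{eq:adm}.

So there is $R_0\in(1,J]$ such that $\varphi_\theta$ is concave on $(0,R_0]$ and convex on $[R_0,J]$. On the first interval it lies below its tangent at $1$. On the second it does so as well, because it does at both endpoints.

(b) Let $u(\gamma)=\log\psi(J)>0$, the left side of \eqref{eq:cap}. The quantity $\varphi_\theta(J)=(e^{\theta u}-1)/\theta$ is continuous and increasing in $\theta\ge0$, which proves the first claim. Next, $u'(\gamma)=m(J)\log J$ is strictly increasing in $\gamma$. Also $u(0)=0$, $u'(0)=K\log J<K(J-1)$, and $u\to\infty$ as $J^\gamma\uparrow K/(K-1)$. Thus $\gamma^*$ exists and is unique, and it characterizes the admissible pairs $(0,\gamma)$ as claimed. Every admissible pair therefore has $\gamma\le\gamma^*$. For $\gamma<\gamma^*$, inequality \eqref{eq:adm} is strict at $\theta=0$ and persists for small $\theta>0$. The claims about $E$ follow.

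(c) Put $\theta=c/\gamma$. Then \eqref{eq:adm} reads $\psi(J)^\theta\le1+Kc(J-1)$. As $\gamma\downarrow0$, the left side tends to $J^{Kc}$, which is strictly smaller than the right side because $0<Kc<1$. Together with (a), this gives $E(0)=1/K$.

(d) If $K\theta\gamma+(K-1)\gamma<1$, then \eqref{eq:curv} shows that $\varphi_\theta$ is concave on $(0,J]$ for all $J$ near $1$, so the pair is admissible. By (a), the limit of $E(r)$ is the supremum of $\theta(\gamma-r)$ over this region. With $x=K\theta+K-1$, the supremum is
\[
\sup_{x\ge K-1}\frac1K\Bigl(1+(K-1)r-rx-\frac{K-1}{x}\Bigr),
\]
which equals the right side of \eqref{eq:limit}.
\end{proof}

\begin{lemma}\label{lem:stakes}
For every probability vector $W_t$ and all gate outputs, system \eqref{eq:stakes} has a solution.
\end{lemma}

\begin{proof}
For a probability vector $q$ on $[K]$, define
\[
a_j(q)=\min_{k:\,g_j(k)>0}\frac{q_k}{g_j(k)},\quad
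\Phi(q)=\sum_jW_t(j)\,a_j(q)\,g_j .
\]
Each $a_j$ is continuous with values in $[0,1]$, so $\Phi$ is continuous. Fix $\eta>0$. Brouwer's theorem, applied to the normalization of $\Phi+\eta\mathbf 1$, gives a strictly positive $q$ with $\Phi(q)+\eta\mathbf 1=\alpha q$, where $\alpha\le1+K\eta$.

Assign each $j$ to an index attaining the minimum in $a_j(q)$. Some index $k$ receives total weight at least $1/K$. Then $\Phi(q)_k\ge q_k/K$, and so $\alpha\ge1/K$. Letting $\eta\to0$ along a subsequence gives $\Phi(q)=\alpha q$ with $\alpha\ge1/K$. The stakes $b_j=a_j(q)/\alpha$ satisfy \eqref{eq:stakes}.

The set of such $q$ is compact, and $\Phi$ is continuous in $q$ and measurable in the data. Hence $q$ can be selected measurably.
\end{proof}

\begin{theorem}[Inherited Guarantee]\label{thm:upper}
Assume \ref{A1} and \ref{A2}. Under Algorithm~\ref{alg}, for every $t\ge0$ and every $\eps>0$,
\begin{align}
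\EE\,V_t^{\theta\gamma}&\le w_i^{-\theta}\,V_0^{\theta\gamma},\label{eq:moment}\\
\PP\Bigl[\sup_nV_n\ge V_0/\eps\Bigr]&\le w_i^{-\theta}\,\eps^{\theta\gamma}.\label{eq:tail}
\end{align}
In particular, $F(\eps,N)\le\eps^{E(r)}$ with $r=\log N/\log(1/\eps)$.
\end{theorem}

\begin{proof}
By \eqref{eq:stakes}, we have $0\le\rho_j\le K$ and $\sum_jW_t(j)\rho_j=1$. The update therefore preserves the total weight. For $R\in(0,J]$, the expression $1-\rho+\rho R^{-\gamma}$ is affine in $\rho$ and positive at $\rho=0$ and $\rho=K$. So all weights stay positive while the critic does.

Convexity in $\rho\in[0,K]$ and Lemma~\ref{lem:adm}(a) give
\begin{align}
(1-\rho+\rho R^{-\gamma})^{-\theta}
&\le1+\tfrac{\rho}{K}\bigl(\psi(R)^\theta-1\bigr)\notag\\
&\le1+\theta\gamma\rho\,(R-1).\label{eq:key}
\end{align}
Set $Z_t=(V_t^\gamma/W_t(i))^\theta$ if $V_t>0$, and $Z_t=0$ otherwise. When $R_t>0$, the ratio $Z_{t+1}/Z_t$ is the left side of \eqref{eq:key} with $\rho=\rho_i$ and $R=R_t$. Thus
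\[
Z_{t+1}\le Z_t\bigl(1+\theta\gamma\rho_i(R_t-1)\bigr).
\]
This also holds when $R_t=0$, since $K\theta\gamma<1$.

Write $\bar R_k=\EE[R_t\mid H_t,k_t=k]$. Because $b_ig_i(k)=0$ whenever $q_k=0$, assumption \ref{A2} yields
\begin{equation}\label{eq:drift}
\EE[\rho_i(R_t-1)\mid H_t]=b_i\sum_kg_i(k)(\bar R_k-1)\le0 .
\end{equation}
Hence $Z$ is a nonnegative supermartingale. We have $Z_0=w_i^{-\theta}V_0^{\theta\gamma}$ and $Z_t\ge V_t^{\theta\gamma}$. This proves \eqref{eq:moment}, and Ville's inequality proves \eqref{eq:tail}. For the last claim, take $w_j=1/N$ and optimize over $(\theta,\gamma)$.
\end{proof}

The proof tolerates an inexact critic. Suppose \ref{A2} holds only with $(1+\eta_t)V_t$ on the right, where the $\eta_t\ge0$ are unknown functions of $H_t$ with $\sum_t\eta_t\le B$. Summing \eqref{eq:stakes} over $k$ gives $b_i\le K$, so $\theta\gamma b_i<1$. The identity in \eqref{eq:drift} then shows that $Z_t\exp(-\sum_{n<t}\eta_n)$ is a supermartingale. Both \eqref{eq:moment} and \eqref{eq:tail} hold with an extra factor $e^B$.

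\begin{theorem}[Exact Exponent and Capacity]\label{thm:exact}
Fix $K\ge2$ and $J>1$. Let $\eps\to0$, and let $N=N(\eps)\ge K$ satisfy $\log N/\log(1/\eps)\to r\in[0,\infty)$. Then
\[
F(\eps,N)=\eps^{E(r)+o(1)} .
\]
Moreover, $F(\eps,N)\to0$ if $r<\gamma^*$, and $F(\eps,N)\to1$ if $r>\gamma^*$.

The lower bounds hold for finite state spaces and deterministic stationary gates, even if the supervisor is given a list of at most $N$ plants that contains the true one.
\end{theorem}

\begin{proof}
Put $L=\log(1/\eps)$ and $F=F(\eps,N)$. Theorem~\ref{thm:upper} gives $\liminf(-\log F)/L\ge E(r)$. By Lemma~\ref{lem:adm}(b), this implies $F\to0$ for $r<\gamma^*$.

It remains to bound $F$ from below. We bound the failure probability averaged over a fixed list of plants. By conditioning on the supervisor's random seed, we may assume that the supervisor is deterministic. Steps (i)--(v) treat $r>0$, and Step (vi) treats $r=0$.

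\textit{Step (i): A family of plants.}
An \emph{experiment} consists of a finite set $\Y$, labels $R:\Y\to(0,J]$, and probability vectors $P_0,P_1$ on $\Y$ with $\sum_yP_1(y)R(y)\le1$. Fix an experiment and a horizon $T$.

Policy $\pi_k$ plays action $k$. Each step $t<T$ produces an outcome $Y_t\in\Y$. The state is the list of past actions and outcomes, and it is frozen at time $T$. The critic is $V_t=\eps\prod_{n<t}R(Y_n)$ for $t\le T$.

The gates are defined recursively. The \emph{tally} of gate $j$ at time $t$ is the vector $z\in\mathbb Z^{\Y}$ in which $z(y)$ counts the earlier steps that had outcome $y$ and at which the action proposed by $j$ was played. Within each class of gates having equal tallies, assign the proposals $1,\dots,K$ cyclically in order of $j$. Each gate is then a deterministic function of the state.

In plant $i$, the outcome $Y_t$ has law $P_1$ if $k_t$ is the proposal of gate $i$, and law $P_0$ otherwise. This plant satisfies \ref{A1}, and gate $i$ is certified in it. Denote its law by $\PP_i$.

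\textit{Step (ii): Counting tallies.}
Fix an outcome sequence $\yy=(y_0,\dots,y_{T-1})$. It determines the supervisor's choices. Let $\nu_t(z)$ be the number of gates with tally $z$ at time $t$. Let $f_t(z)$ be the probability of tally $z$ for an ideal gate that agrees with the supervisor independently at each step, with probability $1/K$. Writing $e_y$ for a unit vector, we have
\[
f_{t+1}(z)=\tfrac1Kf_t(z-e_{y_t})+\bigl(1-\tfrac1K\bigr)f_t(z).
\]
Whichever action is played, its number of supporters in class $z$ differs from $\nu_t(z)/K$ by less than one. So $\nu_t$ obeys the same recursion with an error of at most $2$ in each coordinate. The recursion does not increase the supremum norm, and $\nu_0=Nf_0$. Therefore
\begin{equation}\label{eq:count}
\nu_T(z)\ge Nf_T(z)-2T\qquad\text{for all }z .
\end{equation}

Let $n(y)$ be the number of occurrences of $y$ in $\yy$. If gate $i$ has final tally $z$, then $\PP_i[\yy]$ equals
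\[
\Lambda(z)=\prod_yP_1(y)^{z(y)}P_0(y)^{n(y)-z(y)} .
\]
It follows from \eqref{eq:count} that
\begin{equation}\label{eq:avg}
\frac1N\sum_i\PP_i[\yy]\ge\Bigl(1-\frac1T\Bigr)\!\!\sum_{z:\,f_T(z)\ge2T^2/N}\!\!f_T(z)\Lambda(z).
\end{equation}
The right side does not depend on the supervisor.

\textit{Step (iii): Asymptotics.}
Let $\mu(1)=1/K$ and $\mu(0)=1-1/K$, and let $M(x,y)=\mu(x)P_x(y)$. For a law $Q\ll M$ on $\{0,1\}\times\Y$, define
\begin{gather*}
D(Q)=\EE_Q\log\frac{Q(x,y)}{M(x,y)},\qquad
I(Q)=\EE_Q\log\frac{Q(x\mid y)}{\mu(x)},\\
\Delta(Q)=\EE_Q\log R(y).
\end{gather*}
These functions are continuous, and $D,I\ge0$.

Draw $T$ independent pairs from $M$, reading $x=1$ as agreement, and let $\hat Q$ be their empirical law. The product $f_T(z)\Lambda(z)$ is the probability that this sample has outcomes $\yy$ and tally $z$.

We use the following bound \cite[Thm.~11.1.4]{CT}. On an alphabet of size $a$, any possible empirical law of $n$ independent draws has probability at least $(n+1)^{-a}e^{-nd}$, where $d$ is its relative entropy with respect to the true law. Since $f_T(z)$ is a product of $|\Y|$ binomial probabilities, this gives
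\[
f_T(z)\ge(T+1)^{-2|\Y|}e^{-TI(\hat Q)} .
\]
Also, $V_T\ge1$ exactly when $T\Delta(\hat Q)\ge L$. Summing \eqref{eq:avg} over such $\yy$, we obtain
\begin{multline}\label{eq:oneshot}
F\ge\Bigl(1-\frac1T\Bigr)\,M^{\otimes T}\Bigl[\,T\Delta(\hat Q)\ge L,\\
TI(\hat Q)\le\log N-\log\bigl(2T^2(T+1)^{2|\Y|}\bigr)\Bigr].
\end{multline}

Suppose that $I(Q)<r\Delta(Q)$, which forces $\Delta(Q)>0$. Choose $\eta>0$ with $(1+\eta)I(Q)<r\Delta(Q)$, and set $T=\lceil(1+\eta)L/\Delta(Q)\rceil$. For large $L$, the event in \eqref{eq:oneshot} contains all $\hat Q$ in a fixed neighborhood of $Q$. Apply the cited bound to empirical laws converging to $Q$, and then let $\eta\to0$. This proves
\begin{equation}\label{eq:sp}
I(Q)<r\Delta(Q)\ \Longrightarrow\ \limsup\frac{-\log F}{L}\le\frac{D(Q)}{\Delta(Q)} .
\end{equation}
For $Q=M$, the law of large numbers gives the stronger conclusion
\begin{equation}\label{eq:sc}
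I(M)<r\Delta(M)\ \Longrightarrow\ F\to1 .
\end{equation}

\textit{Step (iv): Experiments from inadmissible pairs.}
Let $\theta\ge0$ and $\gamma>0$ form an inadmissible pair. We construct an experiment such that
\begin{align}
D(Q)+\theta I(Q)&<\theta\gamma\Delta(Q)\ \text{ for some }Q,&&\text{if }\theta>0,\label{eq:viol}\\
I(M)&<\gamma\Delta(M),&&\text{if }\theta=0.\label{eq:viol0}
\end{align}

There is $R^+\in(1,J]$ in the domain of $\psi$ with $\varphi_\theta(R^+)>K\gamma(R^+-1)$. If $J^\gamma<K/(K-1)$, take $R^+=J$. Otherwise take $R^+$ just below the pole of $\psi$. Let $R^-=1-\delta$, and let $P$ be the law on $\{R^-,R^+\}$ with mean one. Then $\EE_P\varphi_\theta$ is a positive multiple of
\begin{multline*}
\delta\varphi_\theta(R^+)+(R^+-1)\varphi_\theta(1-\delta)\\
=\delta\bigl(\varphi_\theta(R^+)-K\gamma(R^+-1)\bigr)+o(\delta).
\end{multline*}
Fix $\delta>0$ so small that $\EE_P\varphi_\theta>0$.

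Take $\Y=\{R^-,1,R^+\}$ and $R(y)=y$. For small $\eta>0$ and $y\ne1$, set
\[
P_1(y)=\eta P(y),\qquad P_0(y)=\eta P(y)\psi(y)^{1+\theta}.
\]
Place the remaining mass of each law at $y=1$. This is an experiment. Define
\[
h(y)=\sum_x\mu(x)P_x(y)^{\frac1{1+\theta}},\qquad
\Gamma=\sum_yy^{\theta\gamma}h(y)^{1+\theta}.
\]
The identity $\mu(1)+\mu(0)\psi(y)=\psi(y)y^{-\gamma}$ shows that, for $y\ne1$,
\begin{gather}
h(y)=P_1(y)^{\frac1{1+\theta}}\psi(y)y^{-\gamma},\label{eq:h}\\
y^{\theta\gamma}h(y)^{1+\theta}=\mu(1)P_1(y)\psi(y)^\theta+\mu(0)P_0(y).\notag
\end{gather}
Both $P_0(1)$ and $P_1(1)$ are $1-O(\eta)$, so Taylor's formula gives $h(1)^{1+\theta}=\sum_x\mu(x)P_x(1)+O(\eta^2)$. Adding the three terms,
\[
\Gamma=1+\frac{\eta\theta}{K}\,\EE_P\varphi_\theta+O(\eta^2).
\]

If $\theta>0$, then $\Gamma>1$ for small $\eta$. Define
\[
Q(y)=\frac{y^{\theta\gamma}h(y)^{1+\theta}}{\Gamma},\quad
Q(x\mid y)=\frac{\mu(x)P_x(y)^{\frac1{1+\theta}}}{h(y)} .
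\]
For every $(x,y)$, substitution gives
\[
\log\frac{Q(x,y)}{M(x,y)}+\theta\log\frac{Q(x\mid y)}{\mu(x)}-\theta\gamma\log y=-\log\Gamma .
\]
Taking the expectation under $Q$ proves \eqref{eq:viol}.

If $\theta=0$, then $h$ is the $y$-marginal of $M$, and
\[
\gamma\Delta(M)-I(M)=\sum_{x,y}M(x,y)\log\frac{y^\gamma h(y)}{P_x(y)} .
\]
For $y\ne1$, equation \eqref{eq:h} shows that the fraction equals $\psi(y)$ if $x=1$, and equals $1$ if $x=0$. The terms with $y=1$ sum to $-h(1)$ times the relative entropy of $M(\cdot\mid y=1)$ with respect to $\mu$. This is $O(\eta^2)$, since the two laws differ by $O(\eta)$. The total is $(\eta/K)\EE_P\varphi_0+O(\eta^2)$, which proves \eqref{eq:viol0}.

If $r>\gamma^*$, the pair $(0,r)$ is inadmissible. Then \eqref{eq:viol0} and \eqref{eq:sc} give $F\to1$.

\textit{Step (v): Matching the exponents.}
Fix $E'>E(r)$. Let $\mathcal C\subset\mathbb R^2$ be the set of points
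\[
\bigl(D(Q)-E'\Delta(Q),\ I(Q)-r\Delta(Q)\bigr)
\]
over all experiments and all $Q\ll M$. This set is convex. Indeed, given two experiments, take the disjoint union of their outcome sets and mix each of $P_0$, $P_1$, $Q$ in the same proportions. Then $D$, $I$ and $\Delta$ mix linearly.

Suppose that $\mathcal C$ misses the open negative quadrant. By separation, there are $u,v\ge0$, not both zero, such that always
\[
u(D-E'\Delta)+v(I-r\Delta)\ge0 .
\]
We exclude each of the three cases.
\begin{itemize}
\item If $v=0$, concentrate $P_1$ on a label $1$ and $P_0$ on a label $J$, and take $Q=M$. Then $D=0<\Delta$, which is a contradiction because $E'>0$.
\item If $u=0$, let $P_0=P_1$ be uniform on labels $1\pm\delta$, for small $\delta$. Let $Q$ be the product of $\mu$ and the point mass at $1+\delta$. Then $I=0<\Delta$, which is a contradiction because $r>0$.
\item If $u,v>0$, put $\theta=v/u$ and $\gamma=r+E'/\theta$. Then \eqref{eq:viol} never holds, so $(\theta,\gamma)$ is admissible by Step (iv). This gives $E(r)\ge\theta(\gamma-r)=E'$, again a contradiction.
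\end{itemize}
Hence some $Q$ has $D<E'\Delta$ and $I<r\Delta$. By \eqref{eq:sp}, $\limsup(-\log F)/L\le E'$. Now let $E'\downarrow E(r)$.

\textit{Step (vi): The case $r=0$.}
Use the $K$ constant gates, with repetitions if $N>K$. In plant $i\in[K]$, every action other than $i$ multiplies the critic by $J$. Action $i$ multiplies it by $J$ with probability $1/J$, and by $0$ otherwise. Stop after $T=\lceil L/\log J\rceil$ steps.

There is one path on which the critic stays positive, and it ends in failure. If action $i$ is played $T_i$ times on this path, the path has probability $J^{-T_i}$ in plant $i$. Since $\sum_iT_i=T$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:root}
F\ge\frac1K\sum_iJ^{-T_i}\ge J^{-T/K}\ge(\eps/J)^{1/K}.
\end{equation}
This matches $E(0)=1/K$.
\end{proof}

Multi-CALF attaches a separate critic to each policy. The next theorem shows that separate critics do not support large libraries, even if they are uniformly comparable.

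\begin{theorem}[Separate Critics]\label{thm:private}
Let $N=K^m$ with $m\ge1$. Suppose the design also gives each gate $j$ a critic $V^j$, with $V\le V^j\le JV$. Require \ref{A1} for all critics, and require \ref{A2} only with $V^i$ in place of $V$. The resulting minimax failure probability $F'$ satisfies
\[
(\eps/J)^{1/N}\le F'(\eps,N)\le J^2\eps^{1/N}.
\]
In particular, $F'\le1/2$ requires $N\le\log_2(J/\eps)$.
\end{theorem}

\begin{proof}
For the upper bound, let $\tau_j$ be the first time at which $V_t\ge\eps^{1-j/N}$. Follow gate $j$ from $\tau_{j-1}$ until $\tau_j$. At time $\tau_{i-1}$ we have $V^i\le J^2\eps^{1-(i-1)/N}$. Failure requires the supremum of $V^i$ over phase $i$ to be at least $\eps^{1-i/N}$. Ville's inequality gives the bound.

For the lower bound, divide time into blocks of length $m$, and identify the gates with the words in $[K]^m$. Each gate proposes its letter for the current position in the block. The state consists of $V$ and the actions played so far in the block.

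The value $V$ changes only at the end of a block. In plant $i$, it is multiplied by $J$ if the completed word is not $i$. If the word is $i$, it is multiplied by $J$ with probability $1/J$, and by $0$ otherwise.

Let $V^j=V$ when the current partial word is a prefix of $j$, and $V^j=JV$ otherwise. All critics satisfy \ref{A1}. In plant $i$, the critic $V^i$ is a martingale under gate $i$ from every state. The argument for \eqref{eq:root}, with blocks in place of steps and $N$ words in place of $K$ actions, gives the lower bound.
\end{proof}

We now return to goal reaching and reward. Let $\G$ be a closed goal set in a normed state space, let $\dG$ be the distance to it, and stop the process when it enters $\G$.

\begin{corollary}[Goal Reaching]\label{cor:goal}
Let $\alpha_1(\dG)\le v\le\alpha_2(\dG)$ with $\alpha_1,\alpha_2\in\mathcal K_\infty$, and let $\lambda\in(0,1)$. Suppose that $v(S_{t+1})\le J\lambda\,v(S_t)$ under every $\pi_k$. Suppose also that one step of gate $i$ gives $\EE[v(S_{t+1})\mid H_t]\le\lambda v(S_t)$ after every history. The library may be countably infinite.

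Run Algorithm~\ref{alg} with $V_t=\lambda^{-t}v(S_t)$ from $s_0\notin\G$. Put $c=\theta\gamma$, which can be any number in $(0,1/K)$. Then the following claims hold.
\begin{enumerate}[label=(C\arabic*), leftmargin=2.8em]
\item \textit{(Uniform goal reaching)} For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t$,
\[
\alpha_1(\dG(S_t))\le w_i^{-1/\gamma}\delta^{-1/c}\lambda^t\alpha_2(\dG(s_0)).
\]
In particular, $\dG(S_t)\to0$ almost surely.
\item \textit{(Reaching time)} For all $d^*>0$ and $t\ge0$,
\[
\PP\Bigl[\sup_{n\ge t}\dG(S_n)>d^*\Bigr]\le w_i^{-\theta}\Bigl(\frac{\lambda^tv(s_0)}{\alpha_1(d^*)}\Bigr)^{c}.
\]
\item\label{C3} \textit{(Moments)} $\EE\,v(S_t)^c\le w_i^{-\theta}\lambda^{ct}v(s_0)^c$.
\end{enumerate}
\end{corollary}

\begin{proof}
The critic satisfies \ref{A1} and \ref{A2}, and Lemma~\ref{lem:adm}(c) gives the range of $c$. The first claim is \eqref{eq:tail} with $\eps=w_i^{1/\gamma}\delta^{1/c}$. The second is \eqref{eq:tail} with $\eps=\lambda^tv(s_0)/\alpha_1(d^*)$. The third is \eqref{eq:moment}.
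\end{proof}

\begin{corollary}[Performance]\label{cor:perf}
Assume \ref{A1} and \ref{A2}, and run Algorithm~\ref{alg}.
\begin{enumerate}[label=(\alph*), leftmargin=2em]
\item Suppose the gates are deterministic and $\theta\ge1$. The probability that the certified gate $i$ is ever overruled while $V_t>0$ is at most $(1-w_i)/w_i$.
\item Let $\Sigma_t$ be the reward collected before time $t$. Suppose that $V_t=\exp(-\kappa(\Sigma_t+\hat v_t(S_t)))$ for $t\le T$, where $\kappa>0$ and the $\hat v_t$ are value estimates with $\hat v_T=0$. Then
\[
\EE\,\Sigma_T\ge\hat v_0(s_0)-\frac{\log(1/w_i)}{\kappa\gamma}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Consider a step at which gate $i$ is followed. The ratio $W_t(j)/W_t(i)$ is unchanged if $j$ agrees with $i$. Otherwise it is multiplied by $(1-\rho_i+\rho_iR_t^{-\gamma})^{-1}$, read as $0$ if $R_t=0$. The pair $(1,\gamma)$ is admissible, so by \eqref{eq:key} this factor has conditional mean at most one. Summing over $j\ne i$ shows that $(1-W_t(i))/W_t(i)$ is a supermartingale until gate $i$ is first overruled or the critic vanishes. Under the plurality solution, being overruled requires $W_t(i)\le1/2$. Ville's inequality finishes the proof.

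(b) Apply Jensen's inequality to \eqref{eq:moment} at time $T$.
\end{proof}

By (a), a base policy with prior weight near one is, with high probability, never interrupted if it turns out to be certified. In (b), assumption \ref{A2} is the exponential-utility Bellman inequality for gate $i$, whose value may exceed that of every $\pi_k$. A sum of critics that certify the same gate again satisfies \ref{A1} and \ref{A2}, so a single run can control both risk and return.

\section{EXAMPLES}
\label{sec:examples}

The following two examples are analytical. We report no simulations.

\subsection{Policies with Complementary Strengths}

Divide the state space into $n$ cells. Suppose that in each cell some unknown policy does not increase the critic in expectation. Take as the library all $K^n$ assignments of policies to cells, with the uniform prior.

The update of a gate's weight depends only on its assignment in the current cell. Hence $W_t$ remains a product measure, and it suffices to store one probability vector on $[K]$ per cell. Algorithm~\ref{alg} then takes $O(K)$ operations per step:
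\begin{enumerate}
\item Run the policy with the largest weight in the current cell.
\item Multiply the other weights of that cell by $R_t^\gamma$.
\item Give the remaining weight to the policy that was run.
\end{enumerate}
The failure probability is at most $K^{n\theta}\eps^{\theta\gamma}$, although no single policy need be certified. For $K=J=2$, the pair $(\theta,\gamma)=(1,1/4)$ is admissible, and the capacity is $\gamma^*\approx0.656$.

\subsection{Moment Stability under Multiplicative Noise}

With $v(x)=|x|^p$, claim~\ref{C3} gives exponential decay of $\EE|x_t|^{p'}$ for any prescribed $p'\in(0,p/K)$. This range is sharp even for scalar linear plants and $K$ constant gates.

Let $x_{t+1}=\xi_tx_t$ with $x_0=1$, and fix $a>1$. In plant $i$, every policy other than $\pi_i$ gives $\xi_t=a$. Policy $\pi_i$ gives $\xi_t=a$ with probability $\lambda a^{-p}$, and $\xi_t=0$ otherwise. The hypotheses of Corollary~\ref{cor:goal} hold with $J=a^p/\lambda$. The argument for \eqref{eq:root} shows that every supervisor satisfies
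\[
\frac1K\sum_i\EE_i|x_t|^{p'}\ge\bigl(\lambda^{1/K}a^{\,p'-p/K}\bigr)^t .
\]
If $p'>p/K$ and $a$ is large, the $p'$-th moment is unbounded on one of the plants. In particular, knowing that one of two policies is exponentially mean-square stabilizing does not suffice for any supervisor to keep the mean square bounded.

\section{CONCLUSION}

We have determined the exponent with which a certified failure probability can be inherited when the certified combination of policies is unknown. For libraries of subpolynomial size, $\eps$ becomes $\eps^{1/K+o(1)}$. Larger libraries reduce the exponent along the curve $E(r)$, and no guarantee survives above the capacity $\gamma^*$. Relative critic change, the statistic used in \cite{MultiCALF}, suffices to achieve the optimal exponent when it is measured on one shared critic and accumulated in weights.

The critic and its growth bound are assumed given, and the converse is a worst-case statement. Two questions remain open: whether one rule achieves the whole curve $E$ without tuning $\gamma$, and how much the exponent improves for plants with known structure.

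\begin{thebibliography}{99}

\bibitem{Perkins} T.~J. Perkins and A.~G. Barto, ``Lyapunov design for safe reinforcement learning,'' \emph{J. Mach. Learn. Res.}, vol.~3, 2002.

\bibitem{CALF} P.~Osinenko et al., ``Critic as Lyapunov function (CALF): a model-free, stability-ensuring agent,'' in \emph{Proc. IEEE CDC}, 2024.

\bibitem{MultiCALF} G.~Malaniya, A.~Bolychev, G.~Yaremenko, A.~Krasnaya, and P.~Osinenko, ``Multi-CALF: A policy combination approach with statistical guarantees,'' arXiv preprint, 2025.

\bibitem{Wrapper} G.~Malaniya, A.~Bolychev, and P.~Osinenko, ``A universal policy wrapper with guarantees,'' arXiv:2611.02888, 2026.

\bibitem{Agency} A.~Bolychev, G.~Malaniya, S.~Ibrahim, and P.~Osinenko, ``An agency-transferring model-free policy enhancement technique,'' arXiv:2606.09825, 2026.

\bibitem{Kushner} H.~J. Kushner, \emph{Stochastic Stability and Control}. Academic Press, 1967.

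\bibitem{Prajna} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.

\bibitem{Hespanha} J.~P. Hespanha, D.~Liberzon, and A.~S. Morse, ``Overcoming the limitations of adaptive control by means of logic-based switching,'' \emph{Syst. Control Lett.}, vol.~49, 2003.

\bibitem{Li} Y.~Li, J.~A. Preiss, N.~Li, Y.~Lin, A.~Wierman, and J.~Shamma, ``Online switching control with stability and regret guarantees,'' in \emph{Proc. L4DC}, 2023, arXiv:2301.08445.

\bibitem{Sun} H.~Sun and A.~Jadbabaie, ``Online learning for supervisory switching control,'' arXiv:2603.14762, 2026.

\bibitem{Nakamura} M.~Nakamura, K.~Ito, and H.~Ishii, ``Online switching control as learning with experts,'' arXiv:2611.18352, 2026.

\bibitem{Exp4P} A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire, ``Contextual bandit algorithms with supervised learning guarantees,'' in \emph{Proc. AISTATS}, 2011.

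\bibitem{GL} S.~Gerchinovitz and T.~Lattimore, ``Refined lower bounds for adversarial bandits,'' in \emph{Proc. NeurIPS}, 2016.

\bibitem{LW} N.~Littlestone and M.~K. Warmuth, ``The weighted majority algorithm,'' \emph{Inf. Comput.}, vol.~108, 1994.

\bibitem{Long} P.~M. Long, ``New bounds on the price of bandit feedback for mistake-bounded online multiclass learning,'' \emph{Theor. Comput. Sci.}, vol.~808, 2020.

\bibitem{Prod} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Mach. Learn.}, vol.~66, 2007.

\bibitem{BZ} M.~V. Burnashev and K.~Sh. Zigangirov, ``An interval estimation problem for controlled observations,'' \emph{Probl. Inf. Transm.}, vol.~10, 1974.

\bibitem{GGL} O.~Goldreich, S.~Goldwasser, and N.~Linial, ``Fault-tolerant computation in the full information model,'' \emph{SIAM J. Comput.}, vol.~27, 1998.

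\bibitem{Berlekamp} E.~R. Berlekamp, ``Block coding with noiseless feedback,'' Ph.D. dissertation, MIT, 1964.

\bibitem{CE} J.~N. Cooper and R.~B. Ellis, ``Linearly bounded liars, adaptive covering codes, and deterministic random walks,'' \emph{J. Comb.}, vol.~1, 2010.

\bibitem{Gallager} R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, 1965.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
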